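\documentclass{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Rad}{\hat{\mathcal{R}}_n}
\newcommand{\Lip}{\mathrm{Lip}_0}
\newcommand{\trace}{\operatorname{Tr}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}

\title{Size-Independent Risk Bounds for Deep Networks\\ with Schatten Norm Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, the sample complexity of neural networks whose weight matrices have bounded Schatten $p$-norms, for every $2<p<\infty$. This range lies between the Frobenius norm, which is known to give size-independent bounds, and the spectral norm, which is known not to. We show that the worst-case Rademacher complexity on $n$ points is $\tilde\Theta(n^{-1/p})$. The upper bound is uniform over all widths, depths and coordinate-wise Lipschitz activations. It derives from a general result for arbitrary constraints on the sorted singular values, in which layers interact only in consecutive pairs. For ReLU networks of any fixed depth $d\geq3$, this result is tight up to a factor $n^{o(1)}$ for every unitarily invariant norm.
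\end{abstract}

\section{INTRODUCTION}

This paper deals with generalization bounds for neural networks that depend on norms of the weight matrices and not on their number or their size. The natural scale of norms for this question is the Schatten scale: $\|W\|_{S_p}$ is the $\ell_p$-norm of the singular values of $W$. Much is known at its two ends. For the Frobenius norm ($p=2$), width-free bounds were obtained by \citet{NTS15}, \citet{GRS18} and \citet{Sellke23} for homogeneous activations, and by \citet{VSS22} and \citet{MS23} for Lipschitz ones. A recent preprint \citep{Pre26} combines Frobenius and spectral constraints to obtain a width-free bound with a milder dependence on the depth. For the spectral norm ($p=\infty$), no width-free bound exists, even with a single hidden layer of ReLUs \citep{VSS22}.

The range $2<p<\infty$ has remained unresolved. \citet{GRS18} gave a depth-free upper bound of order $n^{-1/(2+3p)}$, which also involves $(2,1)$-norms that can grow with the width $h$. They also gave a lower bound of order $h^{1/2-1/p}/\sqrt n$, and concluded that such norms cannot give size-independent bounds. This lower bound excludes a width-free rate of $n^{-1/2}$, but not a slower one. Indeed, the low-rank approximation argument of \citet{MS23} extends to these norms, with a sample size exponential in $\epsilon^{-p}$ for accuracy $\epsilon$. We show that the right sample size is $\tilde\Theta(\epsilon^{-p})$, whatever the width and the depth.

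More precisely, Sect.~\ref{sec:general} treats any class defined by upper bounds $a_j(1)\geq a_j(2)\geq\cdots$ on the sorted singular values of each layer $j$. After normalization by the spectral norms, its complexity is controlled by the quantities
$$
\max_{rm\leq n}\ a_j(r)\,a_{j+1}(m)\sqrt{rm/n},
$$
each of which involves only two consecutive layers. In Sect.~\ref{sec:schatten}, this gives the rate $n^{-1/p}$ under joint spectral and Schatten constraints, with a polynomial dependence on the depth. Section~\ref{sec:depth} removes the depth when the product of the Schatten norms is bounded. Finally, Sect.~\ref{sec:lower} provides lower bounds. They show that the exponent $1/p$ is optimal and that the interaction between two layers does occur. They also explain why the optimal exponent is not obtained by truncating the matrices and applying a Frobenius norm bound.

Technically, we proceed layer by layer, as do \citet{BFT17}, but we do not cover the outputs of the hidden layers. We only select, from a short list, a matrix of small trace that dominates their Gram matrix up to a multiple of the identity. The list is built by chaining each neuron and then sampling neurons at every level of the chain. Approximating a Gram matrix by sampling is classical \citep{RV07,Bach17}. \citet{SAN20} use such compression for deep networks under spectral decay assumptions on the hidden covariances, which we do not make.

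{\em Notation.} We write $[k]=\{1,\dots,k\}$ and $L=\log(en)$, where $n$ is the sample size. The letters $C$ and $c$ denote positive absolute constants that may change from line to line. The norm $\|\cdot\|$ is the Euclidean norm for vectors and the spectral norm for matrices, and $\|\cdot\|_F$ is the Frobenius norm. The singular values of $W$ are $s_1(W)\geq s_2(W)\geq\cdots$, completed by zeros, and $W_{[r]}$ is the sum of the first $\lfloor r\rfloor$ terms of a fixed singular value decomposition. The relation $\preceq$ is the semidefinite order. The least number of Euclidean balls of radius $\epsilon$ that cover $T$ is $\N(T,\epsilon)$. The standard inequalities that we use are stated in Appendix~\ref{app:tools}.

\section{GENERAL APPROACH}
\label{sec:general}

Let $\Lip$ be the set of $1$-Lipschitz functions $\phi:\R\to\R$ with $\phi(0)=0$.

\begin{definition}[Network]
A network of depth $d\geq2$ is a function $f(x)=W_dh_{d-1}(x)$, where
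$$
h_0(x)=x,\qquad h_j(x)=\phi_j\big(W_jh_{j-1}(x)\big),\quad j\in[d-1].
$$
The matrices have arbitrary finite sizes, except that $W_d$ has a single row. The map $\phi_j$ applies to each coordinate a function of $\Lip$, which may depend on the coordinate and on the network.
\end{definition}

The set $\Lip$ is stable under the rescaling $\phi\mapsto\phi(t\,\cdot)/t$, $t>0$. Hence, scalar factors can be pulled out of the input and of every matrix, and we assume that $\|x\|\leq1$ and $\|W_j\|\leq1$ unless stated otherwise. Note also that if $f$ is a network with biases, then $f-f(0)$ is a network in the above sense with the same matrices.

\begin{definition}[Spectral envelope]
An envelope is a nonincreasing sequence $a(1)=1\geq a(2)\geq\dots\geq0$. A matrix $W$ obeys $a$ if $s_k(W)\leq a(k)$ for all $k$. The class $\F(a_1,\dots,a_d)$ consists of all networks in which each $W_j$ obeys $a_j$. For two envelopes, we set
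\begin{equation}\label{eq:psi}
\Psi_n(a,a')=\max\left\{\sqrt{rm}\;a(r)\,a'(m)\ :\ r,m\in[n],\ rm\leq n\right\}\ \geq 1 .
\end{equation}
\end{definition}

\begin{definition}[Rademacher complexity and covering numbers]
Given $x_1,\dots,x_n$ in the unit ball and independent uniform signs $\sigma_i$, let
$$
\Rad(\F)=\E\sup_{f\in\F}\frac1n\sum_{i=1}^n\sigma_if(x_i).
$$
We write $\N(\F,\epsilon)$ for the covering number of $\{n^{-1/2}(f(x_i))_{i\in[n]}:f\in\F\}$.
\end{definition}

Every bound on $\Rad(\F)$ is a risk bound. If the loss $\ell$ takes values in $[0,1]$ and is $1$-Lipschitz in its first argument, then, with probability at least $1-\delta$ over an i.i.d.\ sample, all $f\in\F$ satisfy
$$
\E\,\ell(f(X),Y)\leq\frac1n\sum_{i=1}^n\ell(f(X_i),Y_i)+2\Rad(\F)+3\sqrt{\frac{\log(2/\delta)}{2n}}
$$
\citep{MRT18}. We therefore state all results in terms of $\Rad$. The upper bounds hold for every sample.

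A norm constraint couples the singular values, whereas an envelope constrains them separately. One passes from the former to the latter by sorting, as in Lemma~2 of \citet{Lauer19} for models with multiple components.

\begin{lemma}\label{lem:sort}
If $\|W\|\leq1$ and $\|W\|_{S_p}\leq R$ with $R\geq1$, then $W$ obeys $a(k)=\min\{1,Rk^{-1/p}\}$.
\end{lemma}
\begin{proof}
We have $k\,s_k(W)^p\leq\sum_{l\leq k}s_l(W)^p\leq R^p$.
\end{proof}

We now study a single neuron, then a family of neurons, and then a pair of layers. Features are stored in matrices with one row per neuron and one column per sample point.

\begin{lemma}\label{lem:neuron}
Let $D$ have $n$ columns and $\|D\|_F\leq1$. The set
$$
T_D=\left\{\tfrac12\big(\phi(D^\top u)-\phi(D^\top u')\big)\ :\ \|u\|\leq1,\ \|u'\|\leq1,\ \phi\in\Lip\right\}
$$
lies in the unit ball of $\R^n$, and $\log\N(T_D,\epsilon)\leq CL/\epsilon^2$ for all $\epsilon>0$.
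\end{lemma}

The proof is in Appendix~\ref{app:neuron}. The next lemma is the central step. Its trace bound does not depend on $F$, and none of its bounds depends on the number of neurons.

\begin{lemma}\label{lem:gram}
Fix $D$ as in Lemma~\ref{lem:neuron}, $F>0$ and $N\in[n]$. There is a set $\mathcal K$ of positive semidefinite $n\times n$ matrices of trace at most $CL^2$, with $\log|\mathcal K|\leq CL^3N$, that has the following property. Suppose that $\|G\|_F\leq2$ and that the rows of $G$ are $b_kf_k^\top$, with $f_k\in T_D$, $b_k\geq0$ and $\sum_kb_k^2\leq F^2$. Then some $K\in\mathcal K$ satisfies
$$
G^\top G\preceq K+\frac{4L^2F^2}{N}\,I .
$$
\end{lemma}

\begin{proof}
Let $\eta=F/\sqrt N$ and $J=\lceil\log_2\sqrt N\rceil$, so that $J+1\leq2L$.

{\em Chaining.} Let $T_0=\{0\}$. For $l\in[J]$, let $T_l$ be a $2^{-l}$-net of $T_D$ that contains $0$ and satisfies $\log|T_l|\leq CL4^l$. Let $\pi_lf$ be a point of $T_l$ nearest to $f\in T_D$. Then $\|f-\pi_lf\|\leq\min\{2^{-l},\|f\|\}$, and so
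$$
\|\pi_lf-\pi_{l-1}f\|\leq\min\{3\cdot2^{-l},2\|f\|\}.
$$
Let $G_l$ have rows $b_k(\pi_lf_k-\pi_{l-1}f_k)^\top$, and let $G_*=G-\sum_{l=1}^JG_l$. We obtain
$$
\|G_l\|_F\leq t_l:=\min\{3F2^{-l},4\},\qquad\|G_*\|_F\leq F2^{-J}\leq\eta .
$$

{\em Sampling.} For each $l$, we find $K_l\succeq0$ in a small fixed set such that
\begin{equation}\label{eq:level}
G_l^\top G_l\preceq2K_l+\eta^2I,\qquad\trace K_l\leq t_l^2 .
\end{equation}
If $t_l\leq\eta$ or $G_l=0$, take $K_l=0$. Otherwise, let $M=\lceil16Lt_l^2/\eta^2\rceil$, which is at most $CLN4^{-l}$. Draw $M$ rows of $G_l$ independently, with probabilities proportional to their squared norms, and normalize them into unit vectors $\xi_1,\dots,\xi_M$. With $S=G_l^\top G_l+\eta^2I$, the positive semidefinite matrices
$$
X_i=\frac1M\,S^{-1/2}\big(\|G_l\|_F^2\,\xi_i\xi_i^\top+\eta^2I\big)S^{-1/2}
$$
satisfy $\sum_i\E X_i=I$ and $\|X_i\|\leq(t_l^2/\eta^2+1)/M\leq1/(8L)$. By the matrix Chernoff inequality~\eqref{eq:chernoff}, the event $\sum_iX_i\succeq I/2$ has probability at least $1-ne^{-L}>0$. On this event, \eqref{eq:level} holds with
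$$
K_l=\frac{t_l^2}{M}\sum_{i=1}^M\xi_i\xi_i^\top .
$$
Each $\xi_i$ is the normalization of a point of $T_l-T_{l-1}$. Hence the logarithm of the number of possible matrices $K_l$ is at most $CML4^l\leq CL^2N$.

{\em Summation.} By the Cauchy--Schwarz inequality,
$$
G^\top G\preceq(J+1)\Big(G_*^\top G_*+\sum_{l=1}^JG_l^\top G_l\Big)\preceq2(J+1)\sum_{l=1}^JK_l+(J+1)^2\eta^2I .
$$
The matrix $K=2(J+1)\sum_lK_l$ has trace at most $32J(J+1)\leq CL^2$ and takes at most $\exp(CL^3N)$ values.
\end{proof}

The information passed from one layer to the next takes the following form.

\begin{definition}[Dictionary]
Let $\beta=C_0L^2$, where the absolute constant $C_0\geq1$ is fixed in the next proof. A dictionary is a matrix $D$ with $n$ columns and $\|D\|_F\leq\beta$. A matrix is carried by $D$ if it equals $AD$ for some $A$ with $\|A\|\leq1$.
\end{definition}

Only the dictionaries will be counted. The factor $A$, whose size depends on the width, is never discretized.

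\begin{lemma}\label{lem:layer}
Let $a,a'$ be envelopes, $N\leq n$ a power of two and $D$ a dictionary. There is a set $\mathcal D$ of dictionaries, with $\log|\mathcal D|\leq CL^4N$, that has the following property. Suppose that $\hat H$ is carried by $D$, that $W$ obeys $a$ and that $\|W\hat H\|_F\leq2$. Let $\phi$ apply a function of $\Lip$ to the entries of each row. Then there is $\hat H'$, carried by a member of $\mathcal D$, such that
$$
\big\|W'\big(\phi(W\hat H)-\hat H'\big)\big\|_F\leq C_1L^5\,\frac{\Psi_n(a,a')}{\sqrt N}
$$
for every $W'$ obeying $a'$. Here, $C_1\geq1$ is an absolute constant.
\end{lemma}

\begin{proof}
Write $\Psi=\Psi_n(a,a')$ and $\omega(r)=\max_{k\leq r}\sqrt k\,a(k)$, and define $\omega'$ from $a'$ in the same way. Then $\omega(r)\omega'(m)\leq\Psi$ whenever $rm\leq n$. For $r\in[n]$,
\begin{equation}\label{eq:trunc}
\|W_{[r]}\|_F\leq\sqrt L\,\omega(r),\qquad
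\|W-W_{[r]}\|\leq\frac{\omega(r)}{\sqrt r},\qquad
\|W_{[r]}-W_{[r/2]}\|\leq\frac{\sqrt2\,\omega(r)}{\sqrt r},
\end{equation}
and the same holds for $W'$ with $\omega'$.

{\em Decomposition along the sorted spectrum.} Let $r$ range over $\{1,2,4,\dots,N\}$, a set of $B\leq2L$ values, and define
$$
G_r=\phi(W_{[r]}\hat H)-\phi(W_{[r/2]}\hat H).
$$
Since $W_{[1/2]}=0$, these matrices sum to $\phi(W_{[N]}\hat H)$. We have $W_{[r]}-W_{[r/2]}=PW$ for an orthogonal projection $P$, and $\|\hat H\|_F\leq\beta$. Thus,
\begin{equation}\label{eq:Gr}
\|G_r\|_F\leq\min\big\{2,\ \sqrt2\,\beta\,\omega(r)/\sqrt r\big\}.
\end{equation}
Let $w_k$ be the $k$th row of $W_{[r]}$. The $k$th row of $W_{[r/2]}$ is an orthogonal projection of $w_k$, so its norm is at most $\|w_k\|$. Writing $\hat H=AD$ and rescaling the $k$th activation by $\beta\|w_k\|$, we see that the $k$th row of $G_r$ belongs to $2\beta\|w_k\|\,T_{D/\beta}$. By~\eqref{eq:trunc}, Lemma~\ref{lem:gram} applies with $F=2\beta\sqrt L\,\omega(r)$. It gives $K_r$, in a set depending only on $(D,a,r,N)$, such that
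$$
G_r^\top G_r\preceq S_r:=K_r+\eta_r^2I,\qquad\eta_r=\frac{4L^{3/2}\beta\,\omega(r)}{\sqrt N}.
$$

{\em The new dictionary.} Let $A_r=G_rS_r^{-1}K_r^{1/2}$ and $E_r=\eta_r^2G_rS_r^{-1}$. Since $\|G_rS_r^{-1/2}\|\leq1$, we have
$$
G_r=A_rK_r^{1/2}+E_r,\qquad\|A_r\|\leq1,\qquad\|E_r\|\leq\eta_r,\qquad\|E_r\|_F\leq\|G_r\|_F .
$$
Set $\hat H'=\sum_rA_rK_r^{1/2}$. Then $\hat H'=A'D'$, where $A'$ concatenates the matrices $A_r/\sqrt B$ horizontally and $D'$ stacks the matrices $\sqrt B\,K_r^{1/2}$ vertically. We have $\|A'\|\leq1$ and
$$
\|D'\|_F^2=B\sum_r\trace K_r\leq CL^4 .
$$
The last constant does not depend on $\beta$, so we can choose $C_0$ such that $D'$ is a dictionary. The number of possible matrices $D'$ is at most $\exp(CBL^3N)$, as required.

{\em The error.} Split $W'$ at rank $m=N/r$. By~\eqref{eq:trunc} and~\eqref{eq:Gr},
\begin{align*}
\|W'E_r\|_F&\leq\|W'_{[m]}\|_F\,\|E_r\|+\|W'-W'_{[m]}\|\,\|E_r\|_F\\
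&\leq(4L^2+\sqrt2)\,\beta\,\frac{\omega(r)\omega'(m)}{\sqrt N}\ \leq\ \frac{6L^2\beta\Psi}{\sqrt N}.
\end{align*}
Moreover, $\|\phi(W\hat H)-\phi(W_{[N]}\hat H)\|_F\leq\beta\omega(N)/\sqrt N\leq\beta\Psi/\sqrt N$ and $\|W'\|\leq1$. The sum of these $B+1$ terms is at most $13L^3\beta\Psi/\sqrt N$.
\end{proof}

The old and the new dictionaries satisfy the same norm bound. The lemma can therefore be iterated without losing a multiplicative factor at each layer.

\begin{theorem}\label{thm:general}
Let $\F=\F(a_1,\dots,a_d)$ and
$$
\Gamma=\Big(\sum_{j=1}^{d-1}\Psi_n(a_j,a_{j+1})^{2/3}\Big)^{3/2}.
$$
Then $\log\N(\F,\epsilon)\leq CL^{14}\Gamma^2/\epsilon^2$ for all $\epsilon\in[1/n,1]$, and
$$
\Rad(\F)\leq\frac{CL^8\,\Gamma}{\sqrt n}.
$$
\end{theorem}

\begin{proof}
Write $\Psi_j=\Psi_n(a_j,a_{j+1})$ and $\epsilon_j=\frac\epsilon2(\Psi_j/\Gamma)^{2/3}$, so that $\sum_j\epsilon_j=\epsilon/2$. Let $N_j$ be the least power of two that is at least $(C_1L^5\Psi_j/\epsilon_j)^2$. This last quantity is at least one, hence
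$$
\sum_jN_j\leq8C_1^2L^{10}\Gamma^2/\epsilon^2 .
$$
If the right-hand side exceeds $n$, the covering bound follows from the volumetric estimate $\log\N(\F,\epsilon)\leq n\log(3/\epsilon)\leq2nL$. We thus assume that all $N_j\leq n$.

Fix a network and let $H_j=n^{-1/2}[h_j(x_1),\dots,h_j(x_n)]$. Then $\|H_j\|_F\leq1$ and, after rescaling the activations, $H_j=\phi_j(W_jH_{j-1})$. We construct matrices $\hat H_j$, carried by dictionaries $D_j$, such that
\begin{equation}\label{eq:induction}
\|W_{j+1}(H_j-\hat H_j)\|_F\leq\epsilon_1+\dots+\epsilon_j .
\end{equation}
Start with $\hat H_0=D_0=H_0$. If~\eqref{eq:induction} holds for $j-1$, then $\|W_j\hat H_{j-1}\|_F\leq2$. Lemma~\ref{lem:layer}, applied to $(a_j,a_{j+1},N_j,D_{j-1})$, provides $\hat H_j$ and $D_j$ with
$$
\|W_{j+1}(H_j-\hat H_j)\|_F\leq\|H_j-\phi_j(W_j\hat H_{j-1})\|_F+\epsilon_j\leq\|W_j(H_{j-1}-\hat H_{j-1})\|_F+\epsilon_j .
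$$
This proves~\eqref{eq:induction}.

Given $D_{j-1}$, there are at most $\exp(CL^4N_j)$ choices for $D_j$. Hence, as the network varies, $D_{d-1}$ takes at most $\exp(CL^{14}\Gamma^2/\epsilon^2)$ values. By~\eqref{eq:induction}, the output $W_dH_{d-1}$ is within $\epsilon/2$ of the ellipsoid $\{u^\top D_{d-1}:\|u\|\leq1\}$. This ellipsoid has Gaussian width at most $\beta$, so by~\eqref{eq:sudakov} it has an $\epsilon/2$-net of size at most $\exp(C\beta^2/\epsilon^2)$. The covering bound follows. The bound on $\Rad(\F)$ is then~\eqref{eq:dudley} with $\alpha=1/n$.
\end{proof}

\section{SCHATTEN NORM CONSTRAINTS}
\label{sec:schatten}

We first apply Theorem~\ref{thm:general} to networks in which both the spectral norm and a Schatten norm of each layer are bounded. We state this result without normalization.

\begin{theorem}\label{thm:schatten}
Let $2\leq p<\infty$ and $\|x_i\|\leq M_0$. Let $\F$ be the class of networks of depth $d$ with $\|W_j\|\leq M_j$ and $\|W_j\|_{S_p}\leq R_jM_j$, where $R_j\geq1$. Then
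$$
\Rad(\F)\leq\frac{CL^8}{n^{1/p}}\ \prod_{j=0}^dM_j\ \Big(\sum_{j=1}^{d-1}(R_jR_{j+1})^{2/3}\Big)^{3/2}.
$$
\end{theorem}

\begin{proof}
Rescale so that all $M_j=1$. By Lemma~\ref{lem:sort}, $W_j$ obeys $a_j(k)=\min\{1,R_jk^{-1/p}\}$. Since $p\geq2$,
$$
\Psi_n(a_j,a_{j+1})\leq R_jR_{j+1}\max_{rm\leq n}(rm)^{1/2-1/p}=R_jR_{j+1}\,n^{1/2-1/p},
$$
and Theorem~\ref{thm:general} gives the result.
\end{proof}

For $p=2$, the number $R_j^2$ plays the role of the stable rank and can be taken at most equal to the width $h$. By H\"older's inequality, the last factor is then at most $(d^2h\sum_jR_j^2)^{1/2}$, which is the factor in the bound of \citet{NBS18}. This case is also the setting of \citet{Pre26}, and we claim no priority for a width-free bound there.

For $p>2$, the Frobenius norms are unbounded over the class, so that bounds based on them do not apply directly. One could first discard the singular values below $\epsilon$. At fixed $d$ and $R_j$, this leaves Frobenius norms as large as $F\asymp\epsilon^{1-p/2}$, with spectral norms of order one. We show in Sect.~\ref{sec:norms} that, for $d\geq3$, the class defined by these two norms has complexity at least $n^{-o(1)}\min\{1,F^2/\sqrt n\}$. Thus, whichever Rademacher bound is used for that class, this route requires $\epsilon^{-(2p-2)+o(1)}$ samples. Theorem~\ref{thm:schatten} requires only $\tilde O(\epsilon^{-p})$.

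\section{NETWORKS OF UNBOUNDED DEPTH}
\label{sec:depth}

Let $\F_p$ be the class of networks of all depths and widths such that $\prod_j\|W_j\|_{S_p}\leq1$. \citet{GRS18} observed that, under such a constraint, a layer either contracts distances or is close to rank one. We combine this observation with an iterated covering argument, of the kind used to bound the dimension of attractors \citep{DO80}. It shows that only $O(\log n)$ layers need to be covered.

\begin{theorem}\label{thm:depth}
For every $2\leq p<\infty$, there is a constant $C_p$ depending only on $p$ such that
$$
\Rad(\F_p)\leq\frac{C_p\,L^{11}}{n^{1/p}} .
$$
\end{theorem}

\begin{proof}
Let $k=\lceil p2^pL\rceil$ and $\epsilon\in[1/n,1]$, and fix $f\in\F_p$. By rescaling, we may assume that $\|W_j\|_{S_p}\leq1$ for every $j$. By appending scalar identity layers, we may assume that $d>2k$. Let $v_j$ be a leading right singular vector of $W_j$, and let $\mathcal X$ be the unit ball of the input space.

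{\em Step 1: $h_k(\mathcal X)$ is covered by at most $2/\epsilon^2$ balls of radius $\epsilon$.} Let $\theta=(1-2^{-p})^{1/p}\geq2^{-1/2}$, and consider a ball of center $y$ and radius $\rho$ at the input of layer $j$.

If $s_1(W_j)\leq\theta$, the layer maps this ball into a ball of radius $\theta\rho$. Otherwise, $s_2(W_j)\leq(1-\theta^p)^{1/p}=1/2$. For $\|z\|\leq1$, choose the sign such that $|\langle v_j,z\rangle\mp\frac12|\leq\frac12$. Then $\|W_j(z\mp v_j/2)\|^2\leq\frac14+\frac14$. So the layer maps the ball into the two balls of radius $\rho/\sqrt2$ centered at $\phi_j(W_j(y\pm\rho v_j/2))$.

In both cases, the radius is multiplied by at most $\theta$, and the number of balls times the squared radius does not increase. Start from $\mathcal X$ and repeat this operation until the radius is at most $\epsilon$. As $\theta^k\leq e^{-L}\leq\epsilon$, this takes at most $k$ layers. There are at most $1/\epsilon^2$ balls before the last operation, hence at most $2/\epsilon^2$ after it. The remaining layers are $1$-Lipschitz, which proves the claim.

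{\em Step 2: $k$ scalar features nearly determine $f$.} Let $t_j(x)=\langle v_j,h_{j-1}(x)\rangle$ and $\tau=(t_{k+1},\dots,t_{2k})$. Lemma~\ref{lem:sort} gives $s_2(W_j)\leq2^{-1/p}$, so that
$$
\|h_j(x)-h_j(x')\|^2\leq|t_j(x)-t_j(x')|^2+2^{-2/p}\,\|h_{j-1}(x)-h_{j-1}(x')\|^2 .
$$
Iterating from $j=2k$ down to $j=k+1$ and using $2^{-k/p}\leq\epsilon$, we obtain
\begin{equation}\label{eq:factor}
|f(x)-f(x')|\leq\|\tau(x)-\tau(x')\|+2\epsilon,\qquad x,x'\in\mathcal X .
\end{equation}

{\em Step 3: reconstruction.} By Step~1, there are at most $2/\epsilon^2$ points $z_l\in\mathcal X$ such that every $x\in\mathcal X$ satisfies $\|h_k(x)-h_k(z_l)\|\leq2\epsilon$ for some $l$. Define the $1$-Lipschitz function
$$
g(u)=\min_l\big\{f(z_l)+\|u-\tau(z_l)\|\big\},\qquad u\in\R^k .
$$
Both $f$ and the coordinates of $\tau$ are $1$-Lipschitz functions of $h_k$. Together with~\eqref{eq:factor}, this gives
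$$
-2\epsilon\leq g(\tau(x))-f(x)\leq2\epsilon+2\sqrt k\,\epsilon .
$$
Round the numbers $f(z_l)$ and the coordinates of $\tau(z_l)$, which lie in $[-1,1]$, to multiples of $\epsilon$. This changes $g$ by at most $(1+\sqrt k)\epsilon$ and keeps it $1$-Lipschitz. As $f$ varies, there are at most $\exp(CkL/\epsilon^2)$ rounded functions.

Each coordinate of $\tau$ is a network of depth at most $2k$ whose matrices obey $a(r)=r^{-1/p}$. Theorem~\ref{thm:general} applies to it with $\Gamma^2\leq(2k)^3n^{1-2/p}$. Replacing each of the $k$ coordinates by a point of an $\epsilon$-net adds at most $\sqrt k\,\epsilon$ to the root-mean-square error on the sample. Therefore,
$$
\log\N\big(\F_p,7\sqrt k\,\epsilon\big)\leq\frac{Ck^4L^{14}n^{1-2/p}}{\epsilon^2}.
$$
Finally, \eqref{eq:dudley} with $\alpha=\min\{1,7\sqrt k/n\}$ yields $\Rad(\F_p)\leq Ck^{5/2}L^8n^{-1/p}$.
\end{proof}

Compared with Corollary~2 of \citet{GRS18}, the exponent improves from $1/(2+3p)$ to $1/p$. In addition, we need no bound on $(2,1)$-norms, no lower bound on the product of the spectral norms, and no homogeneity of the activations.

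\section{LOWER BOUNDS}
\label{sec:lower}

In this section, all activations are the ReLU $t\mapsto t_+$. Every network that we construct has a nonnegative output, so that it can be extended to any larger depth by scalar layers of weight one.

We use the following sample twice. Given $n_0\leq n$ points, repeat each of them $\kappa=\lfloor n/n_0\rfloor$ times and complete the sample with zero vectors. Let $S_l$ be the sum of the signs $\sigma_i$ over the copies of the $l$th point, and let $Z=\frac1n\sum_l(S_l)_+$. Khintchine's inequality $\E|S_l|\geq\sqrt{\kappa/2}$ and the identity $\E(S_l)_+^2=\kappa/2$ give
\begin{equation}\label{eq:Z}
\E Z\geq\frac{n_0}{n}\sqrt{\frac\kappa8}\geq\frac14\sqrt{\frac{n_0}n},\qquad
\E Z^2\leq\frac{n_0^2}{n^2}\cdot\frac\kappa2\leq4(\E Z)^2 .
\end{equation}

\subsection{One Hidden Layer}

The first construction is a variant of the spectral norm lower bound of \citet{VSS22}.

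\begin{lemma}\label{lem:shallow}
Let $r\in[n]$ and $\gamma>0$. There is a sample on which the ReLU networks of depth two with $\operatorname{rank}W_1\leq r$, $\|W_1\|\leq\gamma$ and $\|W_2\|\leq1$ have Rademacher complexity at least $\frac\gamma8\sqrt{r/n}$.
\end{lemma}

\begin{proof}
Let $h>r$ be a power of two. Let $U$ consist of $r$ nonconstant columns of the orthogonal Walsh--Hadamard matrix of order $h$. Each column has entries $\pm h^{-1/2}$, half of which are positive. For $b\in\{0,1\}^r$, take $W_1=\gamma U\operatorname{diag}(b)$ and $W_2=h^{-1/2}(1,\dots,1)$. Then $f(e_l)=\gamma b_l/2$ for the basis vectors $e_1,\dots,e_r$. Choose $b_l=\mathbf 1\{S_l>0\}$ and apply~\eqref{eq:Z}.
\end{proof}

With $r=n$ and $\gamma=n^{-1/p}$, these networks belong to $\F_p$. Hence, for all $2\leq p<\infty$,
\begin{equation}\label{eq:main}
\frac{1}{8\,n^{1/p}}\ \leq\ \sup_{x_1,\dots,x_n}\Rad(\F_p)\ \leq\ \frac{C_p\log^{11}(en)}{n^{1/p}},
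\end{equation}
where the supremum is over samples in the unit ball in any dimension.

No learning algorithm can beat this rate. Indeed, take $r=2n$ and $\gamma=r^{-1/p}$, let the input be uniform on $e_1,\dots,e_r$, and let the target be the network above with uniformly random $b$. At least half of the points are unseen after $n$ examples, so the expected absolute error is at least $\gamma/8$. The sample complexity of $\F_p$ is therefore $\tilde\Theta(\epsilon^{-p})$.

\subsection{Two Hidden Layers}

We now show that the product of two envelopes in~\eqref{eq:psi} is needed. The first layer stores about $r$ codewords of length about $m$, and the rest of the network reads one symbol of one of them. It does so by running the classical local decoder of the Reed--Muller code \citep[see][]{Yek12} on all lines through a point at once.

\begin{theorem}\label{thm:lower}
Let $a$ be an envelope, $d\geq3$, $n\geq3$ and $\Lambda=\exp(\sqrt{\log n\log\log n})$. There is a sample on which the ReLU networks of depth $d$ in $\F(a,\dots,a)$ have Rademacher complexity at least
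$$
\frac{c}{\Lambda^4}\cdot\frac{\Psi_n(a,a)}{\sqrt n}.
$$
Each matrix used has rank at most $l$ and spectral norm at most $a(l)$ for some $l$.
\end{theorem}

\begin{proof}
Let $r\geq m$ attain the maximum in~\eqref{eq:psi}, and let $q$ be the power of two in $[\Lambda,2\Lambda)$. If $m<3q$, or if $n$ is below an absolute constant, then Lemma~\ref{lem:shallow} with $\gamma=a(r)$ suffices.

Otherwise, let $v\geq1$ be the largest integer with $Q:=q^v\leq m/3$. Let $t=\lfloor r/(3Q)\rfloor$ and $k=tQ$. Then $Q>m/(3q)$ and $r/6\leq k\leq r/3$. Moreover, $v\leq\sqrt{\log n/\log\log n}$, so that $(2v)^v\leq\Lambda$ for large $n$.

{\em The code.} Let $V=\mathbb F_q^v$, and fix a nonzero $\mathbb F_2$-linear map $\mathrm{tr}:\mathbb F_q\to\mathbb F_2$. A codeword is a function $y=(-1)^{\mathrm{tr}\,P}$ on $V$, where $P$ is a polynomial of total degree at most $q-2$. A univariate polynomial of degree at most $q-2$ sums to zero over $\mathbb F_q$. Hence,
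\begin{equation}\label{eq:line}
y(b)=\prod_{\lambda\in\mathbb F_q\setminus\{0\}}y(b+\lambda z),\qquad b,z\in V .
\end{equation}
Let $\mathcal I\subset V$ be a product grid with $\lfloor(q-2)/v\rfloor+1\geq q/(2v)$ points per axis, so that $|\mathcal I|\geq Q/\Lambda$.

Suppose that $P$ is uniformly random. By interpolation on the grid, the signs $(y(b))_{b\in\mathcal I}$ are independent and uniform. So are the signs at any $q-1$ distinct points, since a product of $q-2$ affine forms can be made to vanish at all of them but a chosen one. Let $(\chi_\xi)_{\xi\in[Q]}$ be the characters of the additive group $V$, which take values $\pm1$, and let $\hat y(\xi)=Q^{-1/2}\sum_zy(z)\chi_\xi(z)$. The moment of order $q-2$ of $\hat y(\xi)$ is that of a normalized sum of independent signs, which is at most $q^{(q-2)/2}$. With $M=2\sqrt q$, this gives
\begin{equation}\label{eq:flat}
\Pr\{|\hat y(\xi)|>M\}\leq2^{-(q-2)} .
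\end{equation}

{\em The sample.} Draw independent uniform signs $\mu_{i,\xi,l}$, for $i\in[k]$, $\xi\in[Q]$ and $l\in[t]$. For $(i,b)\in[k]\times\mathcal I$, let
$$
x_{i,b}=\Big(e_i,\ \big(\mu_{i,\xi,l}\,\chi_\xi(b)/\sqrt k\big)_{\xi,l},\ 1\Big)\in\R^{2k+1}.
$$
These points have norm $\sqrt3$, and we normalize them at the end. Their number $n_0=k|\mathcal I|$ satisfies $c\,rm/\Lambda^2\leq n_0\leq n$. Form the sample with repetitions described above, with sums $S_{i,b}$.

For each $i$, draw a codeword $y_i$ uniformly subject to $y_i(b)=-\operatorname{sign}S_{i,b}$ for all $b\in\mathcal I$, breaking ties by independent fair coins. Unconditionally, each $y_i$ is a uniform codeword, and these codewords are independent of $\mu$. Let $Y$ be the $k\times k$ matrix with entries $Y_{(\xi,l),i}=\mu_{i,\xi,l}\,\hat y_i(\xi)$. Consider the event
$$
\mathcal E=\Big\{\max_{i,\xi}|\hat y_i(\xi)|\leq M\ \text{ and }\ \|Y\|\leq CM\sqrt k\Big\}.
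$$
By~\eqref{eq:flat}, the first condition fails with probability at most $n2^{-(q-2)}\leq1/32$ for large $n$. Given codewords satisfying it, the second fails with probability at most $1/32$ for a suitable $C$, by~\eqref{eq:randommatrix} and Markov's inequality. Thus, $\Pr(\mathcal E^c)\leq1/16$. We now build a network on the event $\mathcal E$.

{\em First layer.} One neuron copies the constant $1$. For each $(\xi,l)$, two neurons have pre-activations
$$
\pm\frac{1}{\sqrt k}\big(Y_{(\xi,l),i}+M\mu_{i,\xi,l}\,\chi_\xi(b)\big).
$$
These are linear in $x_{i,b}$ and define a matrix $W_1$ with $\|W_1\|\leq CM$ and rank at most $2k+1\leq r$. Since $|\hat y_i(\xi)|\leq M$, the outputs of the two neurons sum to $(M+\hat y_i(\xi)\chi_\xi(b))/\sqrt k$.

{\em Second layer.} Form these sums, subtract $M/\sqrt k$ using the constant neuron, and add over $l$ with weights $t^{-1/2}$. This gives $(\hat y_i(\xi)\chi_\xi(b)/\sqrt Q)_\xi$. The inverse Walsh--Hadamard transform, which is orthogonal, maps this vector to $(y_i(b+z)/\sqrt Q)_{z\in V}$. Keeping the constant, we have applied a linear map of norm at most $CM$ into $\R^{Q+1}$.

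Let $\nu_z=\sum_{\lambda\neq0}(1-y_i(b+\lambda z))/2$. Take as pre-activations the numbers
$$
(\nu_z-u)/\sqrt Q,\qquad z\in V,\quad u\in\{0,\dots,q-2\}.
$$
Each map $z\mapsto\lambda z$ permutes $V$. So, for fixed $u$, these numbers are obtained from the previous vector by a linear map of norm at most $q$. Altogether, $\|W_2\|\leq CMq^{3/2}$, and $W_2$ has rank at most $Q+1\leq m$.

{\em Output layer.} Let $\alpha_0=1$ and $\alpha_u=2(-1)^u$ for $u\geq1$. For integers $0\leq\nu\leq q-1$, we have $\sum_{u=0}^{q-2}\alpha_u(\nu-u)_+=\nu\bmod2$. Give neuron $(z,u)$ the weight $\alpha_u/\sqrt Q$, so that $\|W_3\|\leq2\sqrt q$. By~\eqref{eq:line}, the output is
$$
\frac1Q\sum_{z\in V}(\nu_z\bmod2)=\mathbf 1\{y_i(b)=-1\}.
$$

{\em Conclusion.} The product of the bounds on the three spectral norms is $Cq^3$. Rescale the points to unit norm, and the matrices so that these bounds become $a(r)$, $a(m)$ and $1$. The matrices now obey $a$, and the output is $\gamma\mathbf 1\{y_i(b)=-1\}$ with $\gamma=c\,a(r)a(m)/q^3$. Hence $\frac1n\sum_{j}\sigma_jf(x_j)=\gamma Z$ on $\mathcal E$. Outside $\mathcal E$, we use the zero network. By the Cauchy--Schwarz inequality and~\eqref{eq:Z}, the Rademacher complexity averaged over $\mu$ is at least
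$$
\gamma\Big(\E Z-\tfrac14\sqrt{\E Z^2}\Big)\geq\frac\gamma2\,\E Z\geq\frac{c}{\Lambda^4}\,a(r)a(m)\sqrt{\frac{rm}n}.
$$
Some value of $\mu$ achieves at least this average.
\end{proof}

\subsection{Tight Bounds for Unitarily Invariant Norms}
\label{sec:norms}

Let $g$ be a norm on finitely supported sequences that is invariant under permutations and sign changes, with $g(1,0,\dots)=1$. Let $a(k)=1/g(\mathbf 1_k)$, where $\mathbf 1_k$ consists of $k$ ones. Let $\F_g$ be the class of ReLU networks of depth $d\geq3$ such that $g(s_1(W_j),s_2(W_j),\dots)\leq1$ for all $j$.

Such a norm is monotone in the absolute values of the entries. Hence every admissible matrix obeys $a$, and every matrix of rank at most $l$ and spectral norm at most $a(l)$ is admissible. Theorems~\ref{thm:general} and~\ref{thm:lower} then give
$$
\frac{c}{\Lambda^4}\cdot\frac{\Psi_n(a,a)}{\sqrt n}\ \leq\ \sup_{x_1,\dots,x_n}\Rad(\F_g)\ \leq\ CL^8d^{3/2}\cdot\frac{\Psi_n(a,a)}{\sqrt n}.
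$$
At fixed depth, this determines the complexity up to a factor $n^{o(1)}$, uniformly in $g$.

For instance, the constraints $\|W_j\|\leq1$ and $\|W_j\|_{S_p}\leq R$, with $p\geq2$ and $R\geq1$, correspond to $a(k)=\min\{1,Rk^{-1/p}\}$. The choice $r=m=\lfloor\sqrt n\rfloor$ shows that
$$
\frac{\Psi_n(a,a)}{\sqrt n}\asymp\min\Big\{1,\frac{R^2}{n^{1/p}}\Big\}.
$$
Thus, two factors $R$ are both sufficient and necessary in Theorem~\ref{thm:schatten}. In particular, for $p=2$, the width in the bound of \citet{NBS18} can be replaced by the largest stable rank, but it cannot simply be deleted.

\section{CONCLUSIONS}

For every $2<p<\infty$, a bound on the product of the Schatten $p$-norms gives sample complexity $\tilde\Theta(\epsilon^{-p})$, independently of the width and the depth. More generally, when all layers of a network of fixed depth share a unitarily invariant norm constraint, the complexity is determined up to $n^{o(1)}$ by the sorted singular values of two consecutive layers.

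Several gaps remain. We have not optimized the logarithms in~\eqref{eq:main}, and our constant $C_p$ is exponential in $p$. We do not know whether the factor $\Lambda^4$ in Theorem~\ref{thm:lower} or the depth dependence in Theorem~\ref{thm:general} can be improved. The latter theorem can also be loose when the layers have different envelopes, since it ignores bottlenecks in earlier layers.

\appendix

\section{STANDARD INEQUALITIES}
\label{app:tools}

{\em Sudakov's minoration} \citep[Chapter~7]{Ver18}. For a bounded set $T\subset\R^n$ and a standard Gaussian vector $\zeta$, let $w(T)=\E\sup_{z\in T}\langle\zeta,z\rangle$ be the Gaussian width. For every $\epsilon>0$, there is an $\epsilon$-net $T'\subset T$ with
\begin{equation}\label{eq:sudakov}
\log|T'|\leq C\,w(T)^2/\epsilon^2 .
\end{equation}

{\em Dudley's entropy bound} \citep[see][Lemma~A.5]{BFT17}. If $|f|\leq1$ for all $f\in\F$, then, for every $\alpha\in(0,1]$,
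\begin{equation}\label{eq:dudley}
\Rad(\F)\leq C\alpha+\frac{C}{\sqrt n}\int_\alpha^1\sqrt{\log\N(\F,\epsilon)}\,d\epsilon .
\end{equation}

{\em Matrix Chernoff inequality} \citep[Theorem~1.1]{Tropp12}. Let $X_i$ be independent positive semidefinite $n\times n$ matrices with $\|X_i\|\leq\rho$ and $\sum_i\E X_i=I$. Then
\begin{equation}\label{eq:chernoff}
\Pr\Big\{\lambda_{\min}\Big(\sum_iX_i\Big)\leq\tfrac12\Big\}\leq n\,e^{-1/(8\rho)} .
\end{equation}

{\em Norm of a random matrix} \citep[Section~4.4]{Ver18}. If the entries of a $k\times k$ matrix $Y$ are independent, centered and bounded by $M$ in absolute value, then
\begin{equation}\label{eq:randommatrix}
\E\|Y\|\leq CM\sqrt k .
\end{equation}

\section{PROOF OF LEMMA~\ref{lem:neuron}}
\label{app:neuron}

The inclusion in the unit ball follows from $\|\phi(D^\top u)\|\leq\|D^\top u\|\leq1$. The ellipsoid $\{D^\top u:\|u\|\leq1\}$ has Gaussian width $\E\|D\zeta\|\leq1$. By~\eqref{eq:sudakov}, it contains an $\epsilon/2$-net of size at most $\exp(C/\epsilon^2)$.

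Fix a point $z$ of this net, and let $z^*_1\geq\dots\geq z^*_n$ be the absolute values of its entries in decreasing order. For $\phi\in\Lip$,
$$
\sum_i\zeta_i\phi(z_i)=\int_0^\infty\Big(\phi'(t)\sum_{i:z_i>t}\zeta_i-\phi'(-t)\sum_{i:z_i<-t}\zeta_i\Big)dt .
$$
Since $|\phi'|\leq1$ almost everywhere, the Gaussian width of $\{\phi(z):\phi\in\Lip\}$ is at most
$$
2\int_0^\infty\sqrt{\#\{i:|z_i|>t\}}\,dt=2\sum_{k=1}^nz_k^*\big(\sqrt k-\sqrt{k-1}\big)\leq2\|z\|\Big(\sum_{k=1}^n\frac1k\Big)^{1/2}\leq2\sqrt L .
$$
So this set has an $\epsilon/2$-net of size at most $\exp(CL/\epsilon^2)$. As every $\phi$ is $1$-Lipschitz, the union of these nets over $z$ is an $\epsilon$-net of $\{\phi(D^\top u):\|u\|\leq1,\ \phi\in\Lip\}$. The half-differences of its points form an $\epsilon$-net of $T_D$ of size at most $\exp(CL/\epsilon^2)$. \qed

\begin{thebibliography}{99}

\bibitem[arXiv:2612.08890(2026)]{Pre26}
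A sample complexity bound for deep neural networks with Frobenius and operator norm constraints. Preprint, arXiv:2612.08890, 2026.

\bibitem[Bach(2017)]{Bach17}
F.~Bach. On the equivalence between kernel quadrature rules and random feature expansions. {\em Journal of Machine Learning Research}, 18, 2017.

\bibitem[Bartlett et~al.(2017)]{BFT17}
P.~L. Bartlett, D.~J. Foster, and M.~Telgarsky. Spectrally-normalized margin bounds for neural networks. In {\em NeurIPS}, 2017.

\bibitem[Douady and Oesterl\'e(1980)]{DO80}
A.~Douady and J.~Oesterl\'e. Dimension de Hausdorff des attracteurs. {\em C. R. Acad. Sci. Paris}, 290, 1980.

\bibitem[Golowich et~al.(2018)]{GRS18}
N.~Golowich, A.~Rakhlin, and O.~Shamir. Size-independent sample complexity of neural networks. In {\em COLT}, 2018. arXiv:1712.06541.

\bibitem[Lauer(2019)]{Lauer19}
F.~Lauer. Risk bounds for learning multiple components with permutation-invariant losses. arXiv:1904.07594, 2019.

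\bibitem[Magen and Shamir(2023)]{MS23}
R.~Magen and O.~Shamir. Initialization-dependent sample complexity of linear predictors and neural networks. In {\em NeurIPS}, 2023. arXiv:2305.16475.

\bibitem[Mohri et~al.(2018)]{MRT18}
M.~Mohri, A.~Rostamizadeh, and A.~Talwalkar. {\em Foundations of Machine Learning}. MIT Press, second edition, 2018.

\bibitem[Neyshabur et~al.(2015)]{NTS15}
B.~Neyshabur, R.~Tomioka, and N.~Srebro. Norm-based capacity control in neural networks. In {\em COLT}, 2015.

\bibitem[Neyshabur et~al.(2018)]{NBS18}
B.~Neyshabur, S.~Bhojanapalli, and N.~Srebro. A PAC-Bayesian approach to spectrally-normalized margin bounds for neural networks. In {\em ICLR}, 2018.

\bibitem[Rudelson and Vershynin(2007)]{RV07}
M.~Rudelson and R.~Vershynin. Sampling from large matrices: an approach through geometric functional analysis. {\em Journal of the ACM}, 54(4), 2007.

\bibitem[Sellke(2023)]{Sellke23}
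M.~Sellke. On size-independent sample complexity of ReLU networks. arXiv:2306.01992, 2023.

\bibitem[Suzuki et~al.(2020)]{SAN20}
T.~Suzuki, H.~Abe, and T.~Nishimura. Compression based bound for non-compressed network: unified generalization error analysis of large compressible deep neural network. In {\em ICLR}, 2020.

\bibitem[Tropp(2012)]{Tropp12}
J.~A. Tropp. User-friendly tail bounds for sums of random matrices. {\em Foundations of Computational Mathematics}, 12(4), 2012.

\bibitem[Vardi et~al.(2022)]{VSS22}
G.~Vardi, O.~Shamir, and N.~Srebro. The sample complexity of one-hidden-layer neural networks. In {\em NeurIPS}, 2022. arXiv:2202.06233.

\bibitem[Vershynin(2018)]{Ver18}
R.~Vershynin. {\em High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem[Yekhanin(2012)]{Yek12}
S.~Yekhanin. Locally decodable codes. {\em Foundations and Trends in Theoretical Computer Science}, 6(3), 2012.

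\end{thebibliography}

\end{document}
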